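# The Price of Agreement in Multilayer Multiverse Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a multilayer multiverse network, each of $p$ layers holds $k$ orthogonal copies of its weights, and the $k^p$ resulting paths are observed to make the same prediction. We ask how much weight norm is needed for all paths to compute a given function. For every nonzero representable function, the cost is shown to grow as $k^{(p-\nu)/2}$, where $\nu$ is the largest number of disjoint pairs of adjacent hidden split layers. When the splitting is confined to the top two layers and their input has a large enough kernel, we determine the cost of each function up to a factor of two. Weight decay then acts as a penalty on the spectral norm. The proof uses the solution of the Kadison–Singer problem, and the factor of two is optimal. On orthonormal data, splitting the first layer multiplies the robust radius of the maximum margin network by a factor of order $\sqrt k$, and averaging the weights at test time removes this gain.**

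## I. Introduction

Multiverse networks [6] train several orthogonal classifiers on one representation. Littwin and Wolf [5] extended the construction to hidden layers and reported that, after training, all paths through the network give the same probabilities. For the top layer, the explanation is that the classifiers differ only in directions that the data does not see. Hidden layers have more options, since their copies can compute different features and still lead to the same output.

In this work, we ask what agreement costs. Given a function, what is the least weight norm of a multiverse network in which every path computes it? This quantity is the regularizer that the architecture and weight decay together place on functions. To our knowledge, it has not been studied for hidden layers.

Hiding $k$ orthogonal copies of a vector in the kernel of the data multiplies its norm by $\sqrt k$. One might therefore expect the conventional cost times $k^{p/2}$, in which case multiplicity would only rescale the weight decay. We show that this fails in two ways. First, two adjacent hidden layers share a single factor of $\sqrt k$, and no further sharing is possible (Theorem 1). Second, the factor depends on the function. For a two layer network with one output, a split hidden layer and a kernel of dimension at least $k-1$, the cost is within a constant factor of

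$$\inf\Big\{\|a\|\max\big(\|V\|_F,\ \sqrt k\,\|V\|_{op}\big)\ :\ f(x)=a^\top\sigma(V^\top x)\Big\}. \tag{1}$$

The infimum is over conventional networks, with no orthogonality constraint. Theorem 2 gives a version for any number of outputs and any kernel. Theorems 3 and 4 show that its constant and its dependence on the kernel are sharp. Theorem 5 confirms, in a solvable case, the suggestion in [5] that multiplicity in the first layer could increase robustness.

For conventional two layer networks, weight decay induces an $\ell_1$ norm over neurons [10], [12]. In linear networks, dropout is related to the nuclear norm [8], and structured dropout to the spectral $k$-support norm [11]. In deep relu networks, the dropout penalty can grow exponentially with depth [2]. Parseval networks [1] control the spectral norm directly, by making *different* neurons orthogonal. A multiverse layer places no constraint between different neurons, yet the spectral norm appears in Eq. 1.

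## II. Recapitulating multilayer multiverse networks

We use the relu model of [5], without biases and with $L\ge2$ layers. A set $S\subseteq\{1,\dots,L\}$ of $p$ layers is *split*. A split layer $l$ has $k$ weight matrices $W_l^1,\dots,W_l^k\in\mathbb R^{d_{l-1}\times d_l}$. For each neuron $n$, the columns $w_{ln}^1,\dots,w_{ln}^k$ are pairwise orthogonal, and some of them may be zero. The other layers have one matrix each. A path $u$ selects a copy in every layer:

$$\mathcal N_0(x,u)=x,\qquad \mathcal N_l(x,u)=\sigma\big(W_l^{u_l\top}\mathcal N_{l-1}(x,u)\big),\qquad \mathcal N(x,u)=W_L^{u_L\top}\mathcal N_{L-1}(x,u)\in\mathbb R^c.$$

Expectations over copies and paths are uniform, and $\bar{\mathcal N}(x)=\mathbb E_u\mathcal N(x,u)$ is the path average. We define

$$\rho_{ln}^2=\mathbb E_t\|w_{ln}^t\|^2,\qquad F_l^2=\sum_n\rho_{ln}^2,\qquad \operatorname{cost}(\mathcal N)=\prod_{l=1}^L F_l .$$

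The weight decay of an average path is $\sum_lF_l^2$. Its infimum over the rescalings of the layers that preserve the output is $L\operatorname{cost}(\mathcal N)^{2/L}$, so it suffices to study the cost.

Let $X\subseteq\mathbb R^d$ be a set of inputs, finite or infinite, with $0\in X$. The *price of agreement* $C_{k,S}(f)$ of a function $f:X\to\mathbb R^c$ is the infimum of the cost over networks of any finite widths such that

$$\mathcal N(x,u)=f(x)\quad\text{for all }x\in X\text{ and all paths }u .$$

We write $C(f)$ for the conventional case $S=\emptyset$, and assume that $C(f)<\infty$.

| Symbol | |
|---|---|
| $D,\ r,\ P$ | The span of $X$, its dimension, and the orthogonal projection onto it. |
| $s$ | The dimension $d-r$ of the kernel $D^\perp$. |
| $\kappa$ | The effective multiplicity $\min(k,s+1)$. |
| $\nu$ | The largest number of disjoint pairs $\{l,l+1\}\subseteq S\setminus\{L\}$. |
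| $\operatorname{Lip}$ | The Euclidean Lipschitz constant of a function on its domain. |

TABLE I. SUMMARY OF NOTATIONS.

Orthogonality enters through two facts. For a neuron of a split layer and any vector $z$,

$$\|\mathbb E_tw^t\|=\frac{\rho}{\sqrt k},\qquad \mathbb E_t|w^{t\top}z|\le\frac{\rho}{\sqrt k}\|z\|. \tag{2}$$

The first is Pythagoras' theorem. The second follows from it after flipping signs so that every $w^{t\top}z\ge0$. We also need the classical Schur–Naimark dilation, which extends the kernel construction in Section V of [5].

*Lemma 1:* Let $z_1,\dots,z_q$ lie in a subspace of codimension at least $q-1$, and let $R^2=\|\sum_tz_tz_t^\top\|_{op}$. There are pairwise orthogonal vectors of norm $R$ whose projections onto the subspace are $z_1,\dots,z_q$.

*Proof:* The Gram matrix $G$ of the $z_t$ has largest eigenvalue $R^2$. Thus $R^2I-G$ is positive semidefinite of rank at most $q-1$, and it is the Gram matrix of some vectors $z_t'$ in the orthogonal complement. Take $z_t+z'_t$. ∎

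## III. The price of agreement at any depth

We begin by bounding the signal that a network of a given cost can carry.

*Lemma 2:* Every multiverse network satisfies $\operatorname{Lip}(\bar{\mathcal N})\le k^{-(p-\nu)/2}\operatorname{cost}(\mathcal N)$ on $\mathbb R^d$.

*Proof:* Fix $x,x'$, and let $\delta_l$ be the coordinatewise absolute value of $\mathcal N_l(x,u)-\mathcal N_l(x',u)$. We track both its mean norm and the norm of its mean:

$$A_l=\mathbb E_u\|\delta_l\|,\qquad B_l=\|\mathbb E_u\delta_l\|\le A_l .$$

In every hidden layer, $\|\delta_l\|\le\sum_j\|\text{row}_j(W_l^{u_l})\|\,\delta_{l-1,j}$. Since $u_l$ is independent of the lower layers, taking expectations and applying Cauchy–Schwarz gives

$$A_l\le F_lB_{l-1}. \tag{3}$$

In a split hidden layer, Eq. 2 gives $\mathbb E\delta_{l,n}\le\rho_{ln}A_{l-1}/\sqrt k$ for each neuron $n$, and so

$$B_l\le F_lA_{l-1}/\sqrt k. \tag{4}$$

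Let $T$ contain the first, third, fifth, ... layer of each maximal run of consecutive layers in $S\setminus\{L\}$. No two layers of $T$ are adjacent, and $|T|=|S\setminus\{L\}|-\nu$. Put $Z_l=B_l$ for $l\in T$, and $Z_l=A_l$ otherwise. Eq. 4 gives $Z_l\le F_lZ_{l-1}/\sqrt k$ for $l\in T$, and Eq. 3 gives $Z_l\le F_lZ_{l-1}$ for the other hidden layers.

Finally, $Z_0=\|x-x'\|$ and $\|\bar{\mathcal N}(x)-\bar{\mathcal N}(x')\|\le\|\mathbb E_tW_L^t\|_F\,Z_{L-1}$. By Eq. 2, the Frobenius norm here is $F_L/\sqrt k$ if $L\in S$. Otherwise it is $F_L$. ∎

The following theorem shows that this exponent is attained, even when all paths must agree exactly.

*Theorem 1:* For every depth, every set $S$ of split layers and every $f$,

$$k^{(p-\nu)/2}\operatorname{Lip}(f)\ \le\ C_{k,S}(f)\ \le\ 12^{\nu/2}\,k^{(p-\nu)/2}\,C(f). \tag{5}$$

*Proof:* The lower bound is Lemma 2. For the upper bound, take a conventional network for $f$, with activations $h_l(x)$. Partition $S\setminus\{L\}$ into $\nu$ adjacent pairs and single layers.

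We convert the network from the bottom up, treating a pair as one step. After each step, we maintain a matrix $J$ with orthonormal columns such that $J^\top\mathcal N_l(x,u)=h_l(x)$ for all $x$ and $u$. Initially $J=I$. A neuron of the next layer with original weight $w$ then obtains its original input by using $Jw$, which has the same norm.

*An unsplit hidden layer.* Use the weights $Jw$ and reset $J=I$. The norm of the layer is unchanged.

*A single split hidden layer.* Replace each neuron by $k$ neurons. The $i$'th has weight $\sqrt k\,Jw$ in copy $i$ and zero in the other copies. Under copy $t$ the activation is $\sqrt k\,h_l\otimes e_t$, so the new $J$ has columns $e_n\otimes\mathbf 1/\sqrt k$. The norm of the layer is multiplied by $\sqrt k$.

*A pair $l,l+1$.* Let $K$ be the power of two with $k\le K<2k$, and let $H_1,\dots,H_k\in\{\pm1\}^K$ be distinct rows of a Hadamard matrix. Replace each neuron of layer $l$ by $K$ neurons, where the $i$'th has weight $Jw$ in copy $t$ if $t=i$, and zero otherwise. The norm of this layer is unchanged, and under copy $t$ its activation is $h_l\otimes e_t$.

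Consider a neuron of layer $l+1$ with weight $v=v_+-v_-$, where $v_\pm$ are the positive and negative parts. Since $h_l\ge0$,

$$2\sigma(v^\top h_l)=|v^\top h_l|+|v_+^\top h_l|-|v_-^\top h_l|. \tag{6}$$

Replace this neuron by six neurons, whose weights in copy $t'$ are

$$\pm\sqrt{3/2}\ z\otimes H_{t'},\qquad z\in\{v,v_+,v_-\}.$$

The copies of each are orthogonal. For each $z$, the two activations sum to $\sqrt{3/2}\,|z^\top h_l|$, whatever $t$ and $t'$ are. Give the corresponding column of the new $J$ the entry $1/\sqrt6$ on the four neurons of $v$ and $v_+$, and $-1/\sqrt6$ on the two neurons of $v_-$. By Eq. 6, it recovers $\sigma(v^\top h_l)$. The six squared norms sum to $6K\|v\|^2\le12k\|v\|^2$, so the pair multiplies the cost by at most $\sqrt{12k}$.

*The top layer.* If it is unsplit, use $Jw$. Otherwise, append $k-1$ neurons with zero weights to layer $L-1$, and apply Lemma 1 with $z_1=\dots=z_k=Jw$ to each output neuron. The norm of the layer is multiplied by $\sqrt k$.

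In total there are $p-\nu$ factors of $\sqrt k$ and $\nu$ factors of $\sqrt{12}$. ∎

Thus $C_{k,S}(f)=\Theta(k^{(p-\nu)/2})$ as $k\to\infty$, for every fixed $f\ne0$. Splitting $q$ consecutive hidden layers costs $k^{\lceil q/2\rceil/2}$, while splitting $q$ nonadjacent ones costs $k^{q/2}$. The saving relies on the fact that weight decay lets a neuron spend its whole norm on one copy. The complexity analysis of [5], which we do not use, bounds each weight vector separately.

Theorem 1 also bears on the averaging of weight copies at test time, which is used in the experiments of [5]. By Eq. 2, the averaged network has Lipschitz constant at most $k^{-p/2}\operatorname{cost}(\mathcal N)$. If $\operatorname{cost}(\mathcal N)\le2C_{k,S}(f)$, this is at most $2(12/k)^{\nu/2}C(f)$. When $\nu\ge1$, the output of the averaged network therefore tends to zero with $k$, although every path computes $f$.

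## IV. The regularizer induced by a hidden multiverse layer

We now determine how the price depends on $f$. From here on $L=2$, and $S$ is $\{1\}$ or $\{1,2\}$. This covers the top two layers of a deeper network whose other layers are unsplit, with $X$ the set of activations that they receive.

A *unit* is a function $x\mapsto b\,\mathbb E_t\sigma(w^{t\top}x)$, where $b\in\mathbb R^c$ and $w^1,\dots,w^k$ are pairwise orthogonal. Its *size* is $\|b\|\rho/\sqrt k$. Let $\Gamma_k(f)$ be the infimum of the total size over finite sums of units that equal $f$ on $X$.

*Lemma 3:* For every network $\mathcal N$, there is a network of no greater cost in which every path computes $\bar{\mathcal N}$. Moreover, $C_{k,S}(f)=k^{p/2}\,\Gamma_k(f)$.

*Proof:* The function $\bar{\mathcal N}$ is a sum of units, where $b_n$ is row $n$ of $\mathbb E_tW_2^t$. By Cauchy–Schwarz and Eq. 2, their total size is at most $k^{-p/2}\operatorname{cost}(\mathcal N)$.

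Conversely, take a sum of units. Discard those of size zero, and rescale the others so that $\|b_n\|=\rho_n$, as in [10]. Replace unit $n$ by $k$ neurons indexed by $i\in\mathbb Z_k$, with outgoing weight $b_n/\sqrt k$ and with incoming weight $w_n^{t+i}/\sqrt k$ in copy $t$. Every copy now computes the given sum, and $F_1^2=F_2^2=\sum_n\|b_n\|\rho_n$. If $2\in S$, split the top layer as in Theorem 1. The resulting cost is $k^{p/2}$ times the total size. ∎

For these layers, Lemma 3 shows that agreement follows from optimality. Consider the cross entropy averaged over paths, plus weight decay, with the width of the last hidden layer free. After balancing the two layers, the replacement in Lemma 3 does not increase the weight decay. By Jensen's inequality, it strictly decreases the loss unless all paths give the same probabilities on every training example. Hence they do so at every global minimizer.

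We next compare $\Gamma_k$ with a quantity that involves no orthogonality. A *block* is a conventional network

$$x\mapsto b\ a^\top\sigma(V^\top x),\qquad b\in\mathbb R^c,\quad\|b\|=1,\quad a\ge0,$$

where $V$ is any matrix with any number of columns. Taking infima over finite sums of blocks that equal $f$ on $X$, we define for $1\le q\le\infty$

$$\Omega_q(f)=\inf\sum_i\|a_i\|\max\Big(\|V_i\|_{op},\frac{\|V_i\|_F}{\sqrt q}\Big),\qquad \Omega^+_q(f)=\inf\sum_i\|a_i\|\Big(\|V_i\|_{op}+\frac{\|V_i\|_F}{\sqrt q}\Big).$$

Replacing $V$ by $PV$ preserves a block on $X$ and increases neither norm, so we may take all columns in $D$.

We will use the following result of Marcus, Spielman and Srivastava [7, Theorem 1.4].

*Lemma 4:* Let $Y_1,\dots,Y_q$ be independent, finitely supported random vectors with $\sum_t\mathbb E\,Y_tY_t^\top\preceq I$ and $\mathbb E\|Y_t\|^2\le\epsilon$ for all $t$, where $\epsilon>0$. With positive probability, $\|\sum_tY_tY_t^\top\|_{op}\le(1+\sqrt\epsilon)^2$.

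In [7] the expectations sum to exactly $I$. The form above follows by adding deterministic vectors of squared norm at most $\epsilon$ to fill the gap.

*Theorem 2:* For every $X$ and $f$, with $\kappa=\min(k,s+1)$,

$$\Omega_k(f)\ \le\ \Gamma_k(f)\ \le\ \Omega^+_\kappa(f)\ \le\ 2\,\Omega_\kappa(f). \tag{7}$$

In particular, if $s\ge k-1$ then $\Omega_k(f)\le k^{-p/2}C_{k,S}(f)\le2\,\Omega_k(f)$.

*Proof:* A unit is itself a block. Its columns are the nonzero copies $w^t$, normalized, and its coefficients are $a_t=\|b\|\|w^t\|/k$. Then $\|V\|_{op}\le1$, $\|V\|_F\le\sqrt k$, and $\|a\|$ is the size of the unit. This proves the first inequality. The last one is immediate.

For the middle inequality, fix a block with $\|a\|=1$ and nonzero columns $v_1,\dots,v_n\in D$. Put $R=\|V\|_{op}+\|V\|_F/\sqrt\kappa$. It suffices to write the block, on $D$, as a convex combination of units of size at most $R$.

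Let $\mathcal Q\subset\mathbb R^n$ be the set of vectors $\xi=\sum_{t=1}^\kappa\mu_t\theta_te_{j_t}$, where the indices $j_t$ are arbitrary and

$$\mu_t,\theta_t\ge0,\qquad\sum_t\mu_t^2\le1,\qquad\Big\|\sum_t\theta_t^2v_{j_t}v_{j_t}^\top\Big\|_{op}\le R^2. \tag{8}$$

This set is compact and contains $0$. Given such a $\xi$, Lemma 1 provides orthogonal vectors $z^1,\dots,z^\kappa$ of norm at most $R$ with $Pz^t=\theta_tv_{j_t}$. Put $w^t=k\mu_tz^t$ for $t\le\kappa$, and $w^t=0$ for $t>\kappa$. The resulting unit has size at most $R$ and equals $b\,\xi^\top\sigma(V^\top x)$ on $D$. It remains to show that $a$ lies in the convex hull of $\mathcal Q$.

Suppose that it does not. Then some $g\in\mathbb R^n$, with positive part $g_+$, satisfies

$$0\le\max_{\xi\in\mathcal Q}g^\top\xi<g^\top a\le\|g_+\|. \tag{9}$$

Draw $j_1,\dots,j_\kappa$ independently with probabilities $\pi_j=(g_+)_j^2/\|g_+\|^2$. Set $\mu_t=\kappa^{-1/2}$ and $\theta_t=(\kappa\pi_{j_t})^{-1/2}$. For *every* outcome,

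$$g^\top\xi=\frac1\kappa\sum_t\frac{g_{j_t}}{\sqrt{\pi_{j_t}}}=\|g_+\| .$$

The vectors $Y_t=\theta_tv_{j_t}$ satisfy

$$\sum_t\mathbb E\,Y_tY_t^\top=\sum_{j:\pi_j>0}v_jv_j^\top\preceq\|V\|_{op}^2I,\qquad\mathbb E\|Y_t\|^2\le\frac{\|V\|_F^2}{\kappa}.$$

By Lemma 4, applied to $Y_t/\|V\|_{op}$, some outcome satisfies Eq. 8. Its vector $\xi$ lies in $\mathcal Q$, which contradicts Eq. 9. ∎

The separation step says that a 2-summing norm can be estimated with few vectors. Tomczak-Jaegermann [13] proved such a statement for linear operators. Here it is needed for positively homogeneous functions, whose summing norms are studied in [3], so the directions $v_j$ can be selected and rescaled but not mixed.

For a single output, two blocks suffice in $\Omega_q$. To merge blocks, rescale each so that $\|a_i\|=\max(\|V_i\|_{op},\|V_i\|_F/\sqrt q)$ and concatenate them. All three squared norms are subadditive, so the product for the merged network is at most the sum of the products. This also applies when blocks of both signs are merged into one signed network. Conversely, separating a signed network by the sign of $a$ loses at most a factor of $\sqrt2$. Hence, for $s\ge k-1$, the price $C_{k,\{1\}}(f)$ lies between the quantity in Eq. 1 and $2\sqrt2$ times that quantity.

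In comparison, the conventional cost is $\inf\|a\|\|V\|_F$. Splitting the hidden layer therefore costs only a constant factor exactly when $f$ has a nearly optimal conventional network whose stable rank $\|V\|_F^2/\|V\|_{op}^2$ is at least of order $k$.

Since $\|V\|_F\le\sqrt r\,\|V\|_{op}$, Theorem 2 also gives

$$\Omega_\infty(f)\ \le\ \Gamma_k(f)\ \le\ \big(1+\sqrt{r/\kappa}\big)\,\Omega_\infty(f). \tag{10}$$

The quantity $\Omega_\infty$ involves spectral norms alone. Once $k$ and $s$ are large compared with the rank of the input, further multiplicity essentially only rescales the regularizer. This is a hidden layer counterpart of the saturation in $k$ reported in [5].

## V. Sharpness and the role of the kernel

The lower bound in Eq. 7 is attained by a single neuron. We now show that the upper bound is attained asymptotically, at every ratio of its two terms.

In this section $X=D$. We use the fact that the functions $|v^\top x|$, for vectors $v\in D$ spanning distinct lines, are linearly independent on $D$. Indeed, each fails to be differentiable along its own hyperplane.

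*Theorem 3:* Let $k\to\infty$ and $r/k\to\beta\in(0,\infty)$. There are scalar blocks $f_k$ with $\|a\|=1$, $\|V\|_{op}\to1$ and $\|V\|_F/\sqrt k\to\sqrt\beta$ such that, for every kernel dimension,

$$\Gamma_k(f_k)\ge1+\sqrt\beta-o(1).$$

Consequently, for $s\ge k-1$, we have $\Gamma_k(f_k)/\Omega_k^+(f_k)\to1$, and the factor in Eq. 10 is asymptotically optimal. Taking $\beta=1$ shows that the constant $2$ in Theorem 2 is optimal.

*Proof:* Let $g_1,\dots,g_{k^2}$ be independent standard Gaussian vectors in $D$. Take $a_j=1/k$ and $v_j=g_j/k$, so that $f_k(x)=k^{-2}\sum_j\sigma(g_j^\top x)$. Since $r/k^2\to0$, the stated limits of the norms hold in probability.

Put $\tau=1+\sqrt\beta$ and fix $\epsilon\in(0,1)$. We claim that, with probability tending to one, every $\lambda\ge0$ with at most $k$ nonzero entries satisfies

$$\Big\|\sum_j\lambda_j^2g_jg_j^\top\Big\|_{op}\ge(\tau-\epsilon)^2\|\lambda\|^2. \tag{11}$$

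Normalize $\|\lambda\|^2=k$. With probability tending to one, every $\|g_j\|$ lies between $\frac12\sqrt{\beta k}$ and $2\sqrt{\beta k}$. Eq. 11 is then immediate if some $\lambda_j$ exceeds $\Lambda=2\tau/\sqrt\beta$.

For the remaining case, fix a set of $k$ indices, let $G$ be the $r\times k$ matrix of their vectors, and fix $\lambda\in[0,\Lambda]^k$ with $\|\lambda\|^2=k$. By the Marchenko–Pastur law, the singular values of $G/\sqrt k$ have a limiting distribution whose support ends at $\tau$. So there is a $\delta>0$ such that, with probability tending to one, at least $q=\lceil\delta k\rceil$ of them exceed $\tau-\epsilon/8$.

Let $\phi(M)$ be the root mean square of the $q$ largest singular values of $M$. This is a norm, bounded by both $\|M\|_{op}$ and $\|M\|_F/\sqrt q$. Write $\Phi_\lambda=\phi(G\operatorname{diag}\lambda)$. Maximizing over orthogonal projections $\Pi$ of rank $q$, we have

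$$\Phi_\lambda^2=\max_\Pi\frac1q\sum_j\lambda_j^2\|\Pi g_j\|^2 .$$

Thus $\mathbb E\Phi_\lambda^2$ is a convex symmetric function of $(\lambda_j^2)_j$, and so $\mathbb E\Phi_\lambda^2\ge\mathbb E\phi(G)^2\ge(1-o(1))(\tau-\epsilon/8)^2k$.

As a function of $G$, $\Phi_\lambda$ is Lipschitz with constant $\Lambda/\sqrt q$, so its variance is at most $\Lambda^2/q$. Hence $\mathbb E\Phi_\lambda\ge(\tau-\epsilon/4)\sqrt k$ for large $k$, uniformly in $\lambda$. Gaussian concentration gives

$$\Pr\big[\Phi_\lambda<(\tau-\epsilon/2)\sqrt k\big]\le\exp\Big(-\frac{\epsilon^2\delta k^2}{32\Lambda^2}\Big).$$

Take a union bound over the at most $k^{2k}$ index sets, and over a $1/k$-net of the admissible $\lambda$ in the maximum norm, which has at most $(\Lambda k+1)^k$ points. There are only $\exp(O(k\log k))$ events. Moving $\lambda$ to the net changes $\|G\operatorname{diag}\lambda\|_{op}$ by at most $\|G\|_F/k\le2\sqrt\beta$, which is less than $\epsilon\sqrt k/2$ for large $k$. This proves Eq. 11.

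Now let units with weights $b_n,w_n^t$ sum to $f_k$. The $g_j$ span distinct lines almost surely. Define $\gamma(w)=|\theta|$ if $Pw=\theta g_j$ for some $j$, and $\gamma(w)=0$ otherwise. Comparing the coefficients of $|g_j^\top x|$ in $f_k(x)+f_k(-x)$ and summing over $j$ gives

$$\sum_nb_n\,\mathbb E_t\gamma(w_n^t)=1. \tag{12}$$

Fix a unit and let $\hat w^t$ be its nonzero copies, normalized. Let $\lambda_j^2$ be the sum of $\gamma(\hat w^t)^2$ over those $t$ for which $P\hat w^t$ is a multiple of $g_j$. Then $\lambda$ has at most $k$ nonzero entries, and

$$\sum_j\lambda_j^2g_jg_j^\top\preceq\sum_tP\hat w^t\hat w^{t\top}P\preceq I .$$

Eq. 11 yields $\sum_t\gamma(\hat w^t)^2\le(\tau-\epsilon)^{-2}$. By Cauchy–Schwarz, $\mathbb E_t\gamma(w^t)\le\rho/((\tau-\epsilon)\sqrt k)$. Substituting in Eq. 12 shows that the total size is at least $\tau-\epsilon$. Finally, let $\epsilon\to0$ slowly with $k$. ∎

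The next theorem shows that, when the kernel is small, the effective multiplicity $\kappa$ in Theorem 2 is the correct parameter.

*Theorem 4:* For almost every $(v_1,\dots,v_n)\in D^n$ and all $b_1,\dots,b_n\in\mathbb R^c$, the function $f(x)=\sum_jb_j\sigma(v_j^\top x)$ on $D$ satisfies

$$\frac{\Omega_\kappa(f)}{1+\sqrt2}\ \le\ \Gamma_k(f)\ \le\ 2\,\Omega_\kappa(f).$$

*Proof:* Only the lower bound is new. Call a vector $w$ *aligned* if $Pw$ is a nonzero multiple of some $v_j$. We first show that the projections of pairwise orthogonal aligned vectors span at most $2s+1$ dimensions. This is clear if $r\le s$.

If $r>s$, then for almost every choice of the $v_j$ we have $\det(V_I^\top V_{I'})\ne0$ for all disjoint index sets $I,I'$ of size $s+1$, since each determinant is a nonzero polynomial. Suppose that $2s+2$ distinct indices $j$ occur. After rescaling, we get orthogonal vectors $v_j+u_j$ with $u_j\in D^\perp$. Dividing the indices into two halves gives $V_I^\top V_{I'}=-U_I^\top U_{I'}$. The right side has rank at most $s$, a contradiction.

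Take units of total size $M$ that sum to $f$. Write $f=f'+f''$, where $f'$ collects the aligned copies. In each unit, these copies form a block with columns $P\hat w^t$. Its coefficient vector has norm at most the size of the unit, its spectral norm is at most $1$, and its rank is at most $\min(k,2s+1)\le2\kappa$. Hence $\Omega_\kappa(f')\le\sqrt2M$.

The even part of $f''$ involves only lines other than those of the $v_j$, whereas the even part of $f-f'$ involves only the lines of the $v_j$. By linear independence, both vanish, so $f''$ equals its odd part. A unit contributes $b\,\ell^\top x$ to this odd part, where $\ell$ is $1/(2k)$ times the sum of its unaligned copies. By orthogonality, $\|\ell\|\le\rho/(2\sqrt k)$. Writing $b\,\ell^\top x=b\,\sigma(\ell^\top x)-b\,\sigma(-\ell^\top x)$ as two blocks gives $\Omega_\kappa(f'')\le M$. Since $\Omega_\kappa$ is subadditive, the result follows. ∎

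For a generic function, the multiplicity thus changes the shape of the regularizer only until it reaches the dimension of the kernel, up to constants.

## VI. The effect of multiplicity on robustness

Let $S=\{1\}$ and $c=1$, and let $(x_i,y_i)$ be examples with labels $\pm1$. A *maximum margin* network minimizes the cost subject to $y_i\mathcal N(x_i,t)\ge1$ for all $i$ and $t$. Its *robust radius* at $x_i$ is the distance from $x_i$ to the set where $y_i\bar{\mathcal N}\le0$.

By Lemma 2, this radius is at least $\sqrt k/\operatorname{cost}(\mathcal N)$. Together with Eq. 10, this gives a guarantee on any data set. If some conventional network $a^\top\sigma(V^\top x)$ has margin one, then every maximum margin multiverse network has radius at least

$$\frac{1}{\sqrt2\,(1+\sqrt{r/\kappa})}\cdot\frac1{\|a\|\,\|V\|_{op}} .$$

The second factor is the radius that spectral norms certify for the conventional network.

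Conventional margin maximization has no such guarantee. Vardi, Yehudai and Shamir [14] showed that it produces non-robust networks on nearly orthogonal data, and Min and Vidal [9] proposed changing the activation function as a remedy. The following theorem determines the effect of multiplicity on orthonormal data. It needs no kernel.

*Theorem 5:* Let the data consist of $2m$ orthonormal vectors, $m$ in each class, and let $z_+$ and $z_-$ be the sums of the two classes. Let $k=4^j$ divide $m$. For every maximum margin network, the robust radius at every example lies between

$$\frac{1+\sqrt k}{4\sqrt m}\qquad\text{and}\qquad\frac{1+\sqrt k}{2\sqrt m}.$$

Averaging the weight copies of any such network gives exactly the function

$$\frac{2}{1+\sqrt k}\big(\sigma(z_+^\top x)-\sigma(z_-^\top x)\big). \tag{13}$$

*Proof:* Write $\bar w=\mathbb E_tw^t$. From $\sigma(z)=(z+|z|)/2$ and Eq. 2, every hidden neuron satisfies

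$$\sum_{y_i=1}\mathbb E_t\sigma(w^{t\top}x_i)=\frac12\bar w^\top z_++\frac12\mathbb E_t\sum_{y_i=1}|w^{t\top}x_i|\le\frac{\sqrt m}2\Big(\frac1{\sqrt k}+1\Big)\rho. \tag{14}$$

Let $b_n$ be the outgoing weights. Summing the margin constraints of the positive class gives

$$\sum_{b_n>0}b_n\rho_n\ \ge\ M:=\frac{2\sqrt{mk}}{1+\sqrt k}.$$

The same bound holds for the negative class and the neurons with $b_n<0$. By Cauchy–Schwarz, the cost is at least $2M$.

To attain this value we use regular Hadamard matrices, which are also extremal in the graph energy bound of [4]. The matrix $H=(\mathbf 1\mathbf 1^\top-2I_4)^{\otimes j}$ has entries $\pm1$, orthogonal rows and column sums $\sqrt k$. Assign $m/k$ positive examples to each column, and put $w^t=\sum_{y_i=1}H_{t,\operatorname{col}(i)}x_i$. These vectors are orthogonal with $\rho=\sqrt m$. The mean $\mathbb E_t\sigma(w^{t\top}x_i)$ is $(1+k^{-1/2})/2$ on the positive class and zero on the negative class. Take $b=M/\sqrt m$, treat the negative class in the same way, and apply Lemma 3. This gives margin one on every path at cost $2M$.

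Every maximum margin network thus has cost $2M$. Lemma 2 gives $\operatorname{Lip}(\bar{\mathcal N})\le4\sqrt m/(1+\sqrt k)$, which proves the lower bound on the radius.

In such a network, all the inequalities above are equalities. All margins equal one, and the neurons of each sign have $\sum|b_n|\rho_n=M$. Equality in Eq. 14 forces a neuron with $b_n\rho_n>0$ to have all its copies in the span of the positive class, and to have $\bar w_n=\rho_nz_+/\sqrt{mk}$. The analogous statements hold for the negative neurons. This proves Eq. 13.

By orthogonality, $w_n^{t\top}\bar w_n=\|w_n^t\|^2/k\ge0$. Each copy of a negative neuron therefore has a nonnegative inner product with $z_-$. For a positive example $x_i$ and $\theta\ge0$, we obtain

$$\bar{\mathcal N}(x_i+\theta z_-)=1-\theta\sum_{b_n<0}|b_n|\,\bar w_n^\top z_-=1-\frac{2m\theta}{1+\sqrt k}.$$

This vanishes when $\|\theta z_-\|=(1+\sqrt k)/(2\sqrt m)$. The negative examples are symmetric. ∎

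For $k=1$ the radius is of order $1/\sqrt m$, as in [14]. For $k=m$ it is at least $1/4$, whereas no classifier can exceed $1/\sqrt2$ at all the examples. Eq. 13 shows that averaging the weights restores exactly the decision boundary of the conventional network.

## VII. Discussion and future work

Splitting the top layer multiplies the cost of every function by the same factor. Splitting the hidden layer below it changes which functions are cheap, in favor of those computed by weights of high stable rank. The kernel of the representation and the placement of the split layers both affect the outcome.

Our results concern exact orthogonality, unrestricted widths and global minimizers, and they do not show that gradient descent finds these minimizers. For layers split below the top two, Theorem 1 determines the exponent of $k$, but leaves the dependence on the function between $\operatorname{Lip}(f)$ and $C(f)$. It is also open whether optimality forces agreement there, since the loss need not be convex in the output of a lower layer.
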